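# The Symmetric MMD–OT Loss Saturates Its Flow: A Bang–Bang Principle for SyMOT-Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible network can be fitted to two distributions by penalizing a maximum mean discrepancy and a transport cost in both directions. SyMOT-Flow does this with affine coupling blocks whose scales are clamped by a hyperbolic tangent. Its loss contains no Jacobian, and we ask which Jacobian the loss selects. For the quadratic cost and Gaussian kernels in dimension at least two, we prove that it selects extreme ones. For any two distinct positive densities with finite second moments, any penalty weight and any even depth of at least four, every minimizing sequence saturates every clamp in every inner block. Over all diffeomorphisms there is no minimizer, and along every minimizing sequence the total variation distance to the target tends to one. Under a Jacobian bound and a growing weight, accurate minimizers converge to the optimal map while their total variation error converges to the largest possible value, which we compute.

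**Keywords.** Normalizing flow, optimal transport, maximum mean discrepancy, bang–bang principle.

**MSC codes.** 49Q22, 49J45, 46E22, 68T07

## 1. Introduction

An invertible map between two probability distributions can be used in two ways. It turns samples of either distribution into samples of the other, and its Jacobian determinant converts one density into the other. When the map is learned from samples, the training loss usually addresses only the first use. It is then natural to ask what the loss does to the Jacobian.

Affine coupling flows [6] are a standard parametrization of such maps, and much is known about what they can represent. They approximate diffeomorphisms in $L^p$ [18], and three blocks suffice for approximation in Wasserstein distance if ill-conditioning is allowed [14]. The effects of volume preservation and of bi-Lipschitz bounds on expressivity are studied in [7, 13, 19], and exploding inverses in [2].

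Optimal transport (OT) singles out one map among the many that match two distributions [3]. Its constraint can be replaced by a penalty in maximum mean discrepancy (MMD) [10]. Manupriya, Nath and Jawanpuria [16] developed the duality theory of this penalty for plans. Saito and Nakano [17] proved that near-minimizers of the one-directional penalized Monge problem are consistent as the penalty grows.

Invertibility allows the MMD to be imposed in both directions [1]. In SyMOT-Flow, Xiong, Ding and Zhang [21] symmetrize the transport cost as well, with the aim of stabilizing the map. Their convergence analysis, set on a compact domain, starts from minimizers of the penalized problem. The symmetric design is also adopted in [11], where the reverse term is motivated as an additional training signal, since the two exact constraints are equivalent.

We show that the reverse term has a drastic effect at the population level. We work on $\mathbb R^d$, where coupling blocks act, and prove the following.

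- With squared MMD, no diffeomorphism whose output overlaps the target is even a local minimizer (Theorem 4.3).
- Every minimizing sequence of coupling flows saturates all of its inner clamps. Every minimizing sequence of unconstrained diffeomorphisms generates distributions that become singular to the target (Theorem 4.6, the main result).
- As the penalty grows, accurate minimizers with bounded Jacobian recover the optimal map but not the target density. Their limiting error is explicit (Theorem 4.8).

The mechanism is simple. The forward half of the loss weights the graph of $T$ by the source density $p(x)$. The backward half weights it by $q(Tx)\,|\det DT(x)|$, where $q$ is the target density. The two halves prefer different graphs. A map can serve both by alternating rapidly between them, with a small Jacobian on the first and a large Jacobian on the second.

The expressivity results above concern what a flow can represent, and [17, 21] concern convergence of costs, laws and maps. Here the loss itself forces the degeneracy, even when a translation transports $p$ to $q$ exactly. The closest phenomenon we know is the bang–bang structure of capacity-constrained transport, due to Korman and McCann [15], where the bound is on the density of a single plan. Our proofs adapt the semi-couplings of [5], the minimax linearization of [16], the exchange argument behind cyclical monotonicity [9], and the cube rearrangements and lattice encodings of [4, 14].

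Section 2 contains the preliminary lemmas and Section 3 specifies the model. Section 4 proves the theorems, Section 5 gives examples, and Section 6 concludes. An approximation lemma is proved in Appendix A.

## 2. Definitions and Lemmas

Throughout, $d\ge2$, the cost is $c(x,z)=\frac12|x-z|^2$, and the kernel is a finite Gaussian mixture
$$k(x,y)=\sum_j w_j\,e^{-b_j|x-y|^2},\qquad w_j,b_j>0 .$$
We identify absolutely continuous measures with their densities. For a locally bi-Lipschitz homeomorphism $T$ of $\mathbb R^d$ we write $J_T=|\det DT|$. The total variation distance $\mathrm{TV}$ is normalized to lie in $[0,1]$.

**Definition 2.1 (Overlap).** For probability densities $p,q$, the overlap of $T$ is
$$\omega_T=\min\{p,\ (q\circ T)J_T\}.$$
By change of variables, $T_\sharp\omega_T=\min\{T_\sharp p,q\}$. In particular $\int\omega_T=1-\mathrm{TV}(T_\sharp p,q)$.

### 2.1. Maximum Mean Discrepancy (MMD)

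Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. For probability measures $p_1,p_2$,
$$\mathrm{MMD}(p_1,p_2)=\max_{\|f\|\le1}\int f\,d(p_1-p_2)=\Big\|\int k(\cdot,y)\,d(p_1-p_2)(y)\Big\|.$$
This is a metric, bounded by $t_0=2\sqrt{k(0,0)}$ and continuous under weak convergence. The next facts are standard.

**Lemma 2.2.** *Every $f\in\mathcal H$ extends to an entire function on $\mathbb C^d$. Each derivative of $f$, including $f$ itself, is $O(e^{C|\zeta|^2})$ on $\mathbb C^d$. On $\mathbb R^d$ it tends to zero at infinity and is bounded by a constant times $\|f\|$.*

*Proof.* Write $k(x,y)=\int e^{i(x-y)\cdot\xi}w(\xi)\,d\xi$, where $w$ is a finite sum of Gaussians. By [20, Theorem 10.12], $f(x)=\int e^{ix\cdot\xi}u(\xi)w(\xi)\,d\xi$ with $\int|u|^2w=\|f\|^2$. Differentiate under the integral, then apply the Cauchy–Schwarz inequality and the Riemann–Lebesgue lemma. ∎

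Fix $C_0$ such that $|\nabla f|$ and $\|D^2f\|_{\rm op}$ are at most $C_0\|f\|$ on $\mathbb R^d$. Then
$$\mathrm{MMD}(S_\sharp p,T_\sharp p)\le C_0\int|S-T|\,dp. \tag{2.1}$$

The following lemma explains why the two halves of the loss cannot agree. A related rigidity, for composition operators on such spaces, is proved in [12].

**Lemma 2.3.** *Let $f,g\in\mathcal H$, $F=\mathrm{id}+\nabla f$ and $G=\mathrm{id}+\nabla g$. If $F(G(x))=x$ on a set of positive Lebesgue measure, then $f=g=0$.*

*Proof.* By analyticity $F\circ G=\mathrm{id}$ on $\mathbb C^d$. Hence $E=\det(I+D^2g)$ has no zero in $\mathbb C^d$.

Fix a real unit vector $e$. The entire function $t\mapsto E(te)$ has finite order and no zero. By Hadamard's theorem it equals $e^{R(t)}$ for a polynomial $R$. For real $t$ it is real and tends to $1$ as $|t|\to\infty$, so it is positive. The polynomial $\operatorname{Re}R(t)=\log E(te)$, $t\in\mathbb R$, tends to zero and therefore vanishes. Thus
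$$\det(I+D^2g)=1\quad\text{on }\mathbb R^d. \tag{2.2}$$
The symmetric matrix $I+D^2g$ is never singular and tends to $I$ at infinity, so it is positive definite.

We finish with the usual comparison argument for the Monge–Ampère equation. Suppose $g(x_0)>0$, and take a ball containing $x_0$ on whose boundary $g<g(x_0)/2$. For small $t\in(0,1)$, the function $g+t|x|^2/2$ has an interior maximum in this ball. At that point $0<I+D^2g\le(1-t)I$, contradicting (2.2). If $g(x_0)<0$, an interior minimum of $g-t|x|^2/2$ gives $I+D^2g\ge(1+t)I$, again a contradiction. So $g=0$. Then $\nabla f=0$, and $f=0$ by decay. ∎

### 2.2. Optimal Transport (OT)

For densities $p,q$ with finite second moments, Brenier's theorem [3] states that exactly one coupling minimizes $\int c$. It has the form $(\mathrm{id},T^\star)_\sharp p$ and its cost is $\frac12W_2^2(p,q)$.

For functions $f,g$ put
$$A(x,z)=c(x,z)+f(z),\qquad B(x,z)=c(x,z)+g(x). \tag{2.3}$$
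The next lemma draws two equations from a two-point exchange inequality.

**Lemma 2.4.** *Let $f,g\in C^1(\mathbb R^d)$, and let $\pi$ be a finite measure on $\mathbb R^d\times\mathbb R^d$ with absolutely continuous marginals. Suppose that, for two distinct positive values of $\rho$,*
$$A(x,z')-A(x,z)+\rho\,[B(x,z')-B(x',z')]\ge0 \tag{2.4}$$
*for all $(x,z),(x',z')\in\operatorname{supp}\pi$. Then $x=z+\nabla f(z)$ and $z=x+\nabla g(x)$ on $\operatorname{supp}\pi$.*

*Proof.* Call the two values $\rho,\rho'$. Add (2.4) for $\rho$ to (2.4) for $\rho'$ with the two points interchanged:
$$(x-x')\cdot(z-z')+\rho[B(x,z')-B(x',z')]-\rho'[B(x,z)-B(x',z)]\ge0. \tag{2.5}$$

Fix $(x_0,z_0)\in\operatorname{supp}\pi$ and a unit vector $e$. The part of $\operatorname{supp}\pi$ in a closed ball around $(x_0,z_0)$ has positive mass, so its first projection has positive Lebesgue measure. By Fubini's theorem this part contains two points with $x-x'=te$ and $t>0$. Divide (2.5) by $t$ and shrink the ball to obtain
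$$(\rho-\rho')\,\nabla_xB(x_0,z_0)\cdot e\ge0 .$$
Since $e$ is arbitrary, $\nabla_xB(x_0,z_0)=0$.

If we instead divide the two inequalities by $\rho$ and $\rho'$ before adding them, we get
$$(x-x')\cdot(z-z')+\tfrac1\rho[A(x,z')-A(x,z)]-\tfrac1{\rho'}[A(x',z')-A(x',z)]\ge0 .$$
The same argument with the second projection gives $\nabla_zA(x_0,z_0)=0$. These are the two asserted equations. ∎

## 3. The model

### 3.1. Invertible Neural Networks (INNs)

Fix a splitting $x=(x_1,x_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_1,d_2\ge1$, and a clamp $\gamma>0$. The coupling block of [21] is
$$(x_1,x_2)\mapsto\big(x_1,\ x_2\odot\exp(\gamma\tanh s(x_1))+t(x_1)\big).$$
In place of the random splits of [21] we use the alternating splits of [6]. Odd blocks have the form above, and even blocks exchange the roles of $x_1$ and $x_2$. Fix an even $L\ge4$, and let $\mathcal F$ be the class of flows with $L$ blocks.

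Write $T\in\mathcal F$ as $V\circ M\circ U$, where $U$ is the first block and $V$ the last. The *inner log-Jacobian* is
$$\sigma_T(x)=\log J_M(Ux).$$
It equals $\gamma$ times the sum of the $d(L-2)/2$ hyperbolic tangents evaluated in blocks $2,\dots,L-1$ on input $x$. Hence
$$|\sigma_T|<\Gamma:=\gamma d(L-2)/2,\qquad|\log J_T-\sigma_T|\le\gamma d .$$
For this class put $\Gamma_\pm=\Gamma\pm\gamma d$.

For $0<\Gamma\le\infty$ we also consider the class $\mathcal T_\Gamma$ of smooth diffeomorphisms of $\mathbb R^d$ with $|\log J_T|\le\Gamma$. For these classes put $U=V=\mathrm{id}$, $\sigma_T=\log J_T$ and $\Gamma_\pm=\Gamma$.

Below, $\mathcal C$ denotes either $\mathcal F$ or $\mathcal T_\Gamma$.

### 3.2. Loss function

For $\lambda>0$ and $r\in\{1,2\}$, the population loss is
$$\mathcal L(T)=\int c(x,Tx)\,dp+\int c(T^{-1}z,z)\,dq+\lambda\,\mathrm{MMD}^r(T_\sharp p,q)+\lambda\,\mathrm{MMD}^r(p,T^{-1}_\sharp q).$$
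The analysis in [21] uses $r=1$ and the training uses $r=2$.

The loss depends on $T$ only through the two plans
$$\alpha_T=(\mathrm{id},T)_\sharp p,\qquad\beta_T=(T^{-1},\mathrm{id})_\sharp q.$$
It extends to pairs of probability measures on $\mathbb R^d\times\mathbb R^d$ by
$$\mathcal L(\alpha,\beta)=\int c\,d\alpha+\int c\,d\beta+\lambda\,\mathrm{MMD}^r(\alpha^{(2)},q)+\lambda\,\mathrm{MMD}^r(p,\beta^{(1)}),$$
where superscripts denote marginals. We write $\mathcal L^*=\inf_{\mathcal C}\mathcal L$. It is finite because $\mathrm{id}\in\mathcal C$.

## 4. Theoretical Analysis

Two assumptions are in force from now on.

**Assumption 4.1.** The probability densities $p$ and $q$ are distinct and have finite second moments.

**Assumption 4.2.** For each input dimension, the components of the subnets $s,t$ range over a vector space $\mathcal N$ of Lipschitz functions. Its uniform closure contains all compactly supported continuous functions.

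The space of all Lipschitz functions qualifies. So do ReLU networks with two hidden layers and unrestricted width, since they contain all translates and dilates of $(1-\sum_i|x_i|)_+$.

We begin with the local form of the instability.

**Theorem 4.3.** *Let $r=2$, and let $T\in\mathcal T_\infty$ satisfy $\mathcal L(T)<\infty$ and $\mathrm{TV}(T_\sharp p,q)<1$. There is a field $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that*
$$\mathcal L((\mathrm{id}+\varepsilon v)\circ T)<\mathcal L(T)\quad\text{for all small }\varepsilon>0.$$

*Proof.* Define $A,B$ by (2.3) with
$$f=2\lambda\int k(\cdot,y)\,d(T_\sharp p-q)(y),\qquad g=2\lambda\int k(\cdot,y)\,d(T^{-1}_\sharp q-p)(y).$$
Let $T_\varepsilon=(\mathrm{id}+\varepsilon v)\circ T$, with $v$ supported in a fixed ball. Expanding the squared norms and using (2.1), we find that $\mathcal L(T_\varepsilon)-\mathcal L(T)$ is at most
$$\int[A(x,T_\varepsilon x)-A(x,Tx)]\,dp+\int[B(T_\varepsilon^{-1}z,z)-B(T^{-1}z,z)]\,dq+C\varepsilon^2\|v\|_\infty^2 .$$
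Here and below $C$ may depend on $T$ and on the ball, but not on $v$.

Introduce the locally integrable fields
$$a(z)=(T_\sharp p)(z)\,\nabla_zA(T^{-1}z,z),\qquad b(z)=q(z)\,D(T^{-1})(z)^{\top}\nabla_xB(T^{-1}z,z).$$
Since $(\mathrm{id}+\varepsilon v)^{-1}=\mathrm{id}-\varepsilon v+\varepsilon^2(Dv)v+O_v(\varepsilon^3)$, Taylor's formula gives
$$\mathcal L(T_\varepsilon)-\mathcal L(T)\le\varepsilon\int(a-b)\cdot v+\varepsilon^2\Big[\int b\cdot(Dv)v+C\|v\|_\infty^2\Big]+O_v(\varepsilon^3).$$
If $a\ne b$, a suitable $v$ makes the first term negative.

Suppose $a=b\ne0$. Choose $i$ and $\chi\in C_c^\infty$ with $\int\chi^2b_i\ne0$, choose $j\ne i$, and let
$$v=\chi\,\big(\pm\sin(Nz_j)\,e_i+\cos(Nz_j)\,e_j\big).$$
Then $\|v\|_\infty$ does not depend on $N$, whereas the Riemann–Lebesgue lemma gives
$$\int b\cdot(Dv)v=\pm\frac N2\int\chi^2b_i+o(N).$$
The bracket is negative for one sign and large $N$.

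Finally suppose $a=b=0$. Then $x=Tx+\nabla f(Tx)$ for $p$-a.e. $x$, and $Tx=x+\nabla g(x)$ for $T^{-1}_\sharp q$-a.e. $x$. Since $\omega_T\ne0$, both equations hold on a set of positive Lebesgue measure. Lemma 2.3 gives $f=g=0$. Hence $T_\sharp p=q$ and $T=\mathrm{id}$ $p$-a.e., contradicting $p\ne q$. ∎

To see where these oscillations lead, we keep the outer blocks fixed and allow the inner map to split mass.

**Definition 4.4 (Generalized flow).** Let $U,V$ be the outer blocks of an element of $\mathcal C$. A generalized flow is a pair $(\mu,\nu)$ of nonnegative Borel measures on $\mathbb R^d\times\mathbb R^d$ with
$$\mu^{(1)}=J_U\,dx,\qquad\nu^{(2)}=J_{V^{-1}}\,dz,\qquad e^{-\Gamma}\mu\le\nu\le e^{\Gamma}\mu. \tag{4.1}$$
For $\Gamma=\infty$ the last condition means mutual absolute continuity. Put $P=p/J_U$ and $Q=q/J_{V^{-1}}$. We denote by $\mathcal P(U,V)$ the set of pairs
$$(\alpha,\beta)=\big(P(x)\mu,\ Q(z)\nu\big)$$
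that arise in this way and have finite second moments.

The set $\mathcal P(U,V)$ is convex. If $T=V\circ M\circ U\in\mathcal C$ has finite loss, then $(\alpha_T,\beta_T)\in\mathcal P(U,V)$, with
$$\mu_T=(\mathrm{id},T)_\sharp(J_U\,dx),\qquad\nu_T=e^{\sigma_T(x)}\mu_T .$$
The set also contains $(\alpha_{\rm id},\beta_{\rm id})$. To see this, place $J_U\,dx$ and $J_{V^{-1}}\,dx$ on the diagonal. For $\mathcal F$ their ratio satisfies $|\log(J_{V^{-1}}/J_U)|\le\gamma d\le\Gamma$, and for $\mathcal T_\Gamma$ it equals one.

**Lemma 4.5.** *Every $(\alpha,\beta)\in\mathcal P(U,V)$ is a $W_2$-limit of pairs $(\alpha_T,\beta_T)$ with $T\in\mathcal C$. In particular $\mathcal L(\alpha,\beta)\ge\mathcal L^*$.*

The proof is in Appendix A. It increases neither the depth nor the clamp, which is what the main theorem requires.

**Theorem 4.6 (Saturation).** *Let $\lambda>0$ and $r\in\{1,2\}$, and let $T_n\in\mathcal C$ satisfy $\mathcal L(T_n)\to\mathcal L^*$.*

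*(i) If $\Gamma<\infty$, then $\int(\Gamma-|\sigma_{T_n}|)\,d\omega_{T_n}\to0$. If moreover $q>0$ a.e., then*
$$\int(\Gamma-|\sigma_{T_n}|)\,dp\to0. \tag{4.2}$$

*(ii) If $\mathcal C=\mathcal T_\infty$, then $\mathrm{TV}((T_n)_\sharp p,q)\to1$.*

*Consequently, if $q>0$ a.e., the loss has no minimizer in $\mathcal F$ or in $\mathcal T_\infty$.*

For $\mathcal F$, statement (4.2) says that, with probability tending to one, either all inner hyperbolic tangents are close to $+1$ or all are close to $-1$.

*Proof.* An index $n$ marks the objects attached to $T_n$. We may assume $\varepsilon_n:=\mathcal L(T_n)-\mathcal L^*<\infty$, and we pass to subsequences without relabeling. By (2.1),
$$0<\mathrm{MMD}(p,q)\le C_0\Big(2\int c(x,Tx)\,dp\Big)^{1/2}+\mathrm{MMD}(T_\sharp p,q)$$
for every $T$. Hence $\mathcal L^*>0$.

*Step 1: linearization.* Put $a_0=\lambda$ and $h=0$ if $r=1$. Put $a_0=2\lambda t_0$ and $h(f)=\|f\|^2/(4\lambda)$ if $r=2$. Then $\mathcal L(\alpha,\beta)$ is the maximum over $\|f\|,\|g\|\le a_0$ of
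$$\Lambda(\alpha,\beta;f,g)=\int A\,d\alpha+\int B\,d\beta-\int f\,dq-\int g\,dp-h(f)-h(g).$$

Fan's minimax theorem [8] permits the exchange of infimum and maximum for a function that is convex in one variable on a convex set, and concave and upper semicontinuous in the other on a compact convex set. We apply it with the weak topology of $\mathcal H\times\mathcal H$. Together with Lemma 4.5, it yields $f_n,g_n$ of norm at most $a_0$ such that
$$\Lambda(\alpha,\beta;f_n,g_n)\ge\mathcal L^*\quad\text{on }\mathcal P(U_n,V_n). \tag{4.3}$$
Let $A_n,B_n$ be the corresponding functions (2.3). Since $\Lambda(\alpha_n,\beta_n;f_n,g_n)\le\mathcal L^*+\varepsilon_n$, we have
$$\int A_n\,d(\alpha-\alpha_n)+\int B_n\,d(\beta-\beta_n)\ge-\varepsilon_n\quad\text{on }\mathcal P(U_n,V_n). \tag{4.4}$$

Suppose that the first assertion of (i), or assertion (ii), fails. Along a subsequence there is then a $\delta>0$ with
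$$\omega_n\{|\sigma_n|\le\Gamma-\delta\}\ge\delta, \tag{4.5}$$
where the set is $\mathbb R^d$ if $\Gamma=\infty$. We may also assume $f_n\rightharpoonup f$ and $g_n\rightharpoonup g$ in $\mathcal H$, so that these sequences converge pointwise and boundedly.

Testing (4.3) with the identity map gives $\int(f_n-g_n)\,d(p-q)\ge\mathcal L^*>0$. Therefore
$$(f,g)\ne(0,0). \tag{4.6}$$

*Step 2: the unsaturated part.* Let $\Gamma<\infty$. We have $\omega_n\le p$ and $(T_n)_\sharp\omega_n\le q$, and the log-Jacobians of $U_n,V_n$ are uniformly bounded. Hence, for some $R$ independent of $n$, the set where $|\log P_n(x)|>R$ or $|\log Q_n(T_nx)|>R$ has $\omega_n$-mass at most $\delta/2$.

Cover $[-R,R]$ by finitely many intervals of length $\Gamma/2$. By (4.5) and the pigeonhole principle there are numbers $u,v$ such that, along a subsequence, the sets
$$E_n=\Big\{x:\ |\sigma_n(x)|\le\Gamma-\delta,\ \ |\log P_n(x)-u|\le\tfrac\Gamma4,\ \ |\log Q_n(T_nx)-v|\le\tfrac\Gamma4\Big\}$$
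satisfy $\inf_n\omega_n(E_n)>0$. Put $\rho_\pm=e^{v-u\pm\Gamma/2}$. If $\Gamma=\infty$, put instead $E_n=\mathbb R^d$, $\rho_-=1$ and $\rho_+=2$.

In both cases let
$$\pi_n=(\mathrm{id},T_n)_\sharp(1_{E_n}\omega_n).$$
Then $\pi_n\le\alpha_n$ and $\pi_n\le\beta_n$, so the marginals of $\pi_n$ are dominated by $p$ and $q$. A subsequence converges weakly to a measure $\pi\ne0$ whose marginals obey the same bounds.

*Step 3: an exchange.* Fix $\rho\in\{\rho_-,\rho_+\}$ and bounded continuous functions $\varphi,\psi\ge0$ with positive $\pi$-integrals. For large $n$, let $\varphi_n,\psi_n$ be their multiples with $\pi_n$-integral one. These are uniformly bounded. Define
$$\theta_n=(\varphi_n\pi_n)^{(1)}\otimes(\psi_n\pi_n)^{(2)},$$
$$\mu=\mu_n+\frac{\tau}{P_n(x)}(\theta_n-\varphi_n\pi_n),\qquad\nu=\nu_n+\frac{\tau\rho}{Q_n(z)}(\theta_n-\psi_n\pi_n).$$
The denominators are positive $\pi_n$-a.e. and $\theta_n$-a.e.

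We claim that $(\mu,\nu)$ satisfies (4.1) for a small $\tau>0$ independent of $n$. The marginals $\mu^{(1)}$ and $\nu^{(2)}$ are unchanged by construction. The last condition of (4.1) is preserved under sums, so we check it for two parts separately.

- We have $\pi_n/P_n\le\mu_n$ and $\pi_n/Q_n\le\nu_n$. The subtractions therefore multiply $\mu_n$ and $\nu_n$ by factors in $[1-C\tau,1]$, and they act only over $E_n$. There $|\sigma_n|\le\Gamma-\delta$, so it suffices that $1-C\tau\ge e^{-\delta}$.
- The added measures have ratio $\rho P_n(x)/Q_n(z)$. For $\Gamma<\infty$, the logarithm of this ratio is $\theta_n$-a.e. within $\Gamma/2$ of $\pm\Gamma/2$, so it lies in $[-\Gamma,\Gamma]$. For $\Gamma=\infty$ the ratio is positive and finite.

This proves the claim. The associated plans are
$$\alpha=\alpha_n+\tau(\theta_n-\varphi_n\pi_n),\qquad\beta=\beta_n+\tau\rho(\theta_n-\psi_n\pi_n),$$
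and they have finite second moments. Inequality (4.4) now reads
$$\iint\Big(A_n(x,z')-A_n(x,z)+\rho[B_n(x,z')-B_n(x',z')]\Big)\,\varphi_n(x,z)\,\psi_n(x',z')\,d\pi_n(x,z)\,d\pi_n(x',z')\ge-\frac{\varepsilon_n}\tau .$$

Because the marginals are dominated by $p$ and $q$, we may replace $f_n,g_n$ by $f,g$ with an error $o(1)$. For the same reason, functions of quadratic growth are uniformly integrable. Passing to the limit shows that the left side of (2.4) has nonnegative integral against $(\varphi\pi)\otimes(\psi\pi)$. Concentrating $\varphi$ and $\psi$ at two points of $\operatorname{supp}\pi$ proves (2.4), for both $\rho_-$ and $\rho_+$.

*Step 4: contradiction.* Lemma 2.4 gives $(\mathrm{id}+\nabla f)\circ(\mathrm{id}+\nabla g)(x)=x$ for $\pi^{(1)}$-a.e. $x$. This is a set of positive Lebesgue measure, so $f=g=0$ by Lemma 2.3. That contradicts (4.6), and proves (ii) and the first assertion of (i).

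*Step 5: positive targets.* Let $\Gamma<\infty$ and $q>0$ a.e. Since the costs are bounded, $p\{|T_n|>R\}\to0$ uniformly in $n$ as $R\to\infty$. For fixed $R$, the volume of $\{|z|\le R,\ q(z)<\eta\}$ tends to zero with $\eta$. So does the volume of its preimage under $T_n$, uniformly in $n$, because $J_{T_n}\ge e^{-\Gamma_+}$.

Thus, for small $\eta$, we have $q\circ T_n\ge\eta$ and $p\le1/\eta$ outside a set of uniformly small $p$-measure. Where both hold, $\omega_n\ge\eta^2e^{-\Gamma_+}p$. This gives (4.2).

For the last statement, apply the result to a constant sequence. Every $T\in\mathcal F$ has $|\sigma_T|<\Gamma$, and $q>0$ a.e. implies $\omega_T\ne0$ for every $T$. ∎

Saturation gives a lower bound on the density error that no choice of $\lambda$ can remove.

**Corollary 4.7.** *Let $p,q$ be bounded and $0<\Gamma_-<\infty$. For every $\lambda>0$, every minimizing sequence satisfies*
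$$\liminf_n\mathrm{TV}((T_n)_\sharp p,q)\ge1-\int\min\{p,\,e^{-\Gamma_-}\|q\|_\infty\}-\int\min\{q,\,e^{-\Gamma_-}\|p\|_\infty\}.$$
*In particular, if $p,q$ vanish outside a set $\Omega$ of finite volume and $L\ge6$, the bound for $\mathcal F$ is at least*
$$1-|\Omega|\,(\|p\|_\infty+\|q\|_\infty)\,e^{-\gamma d(L-4)/2}.$$

*Proof.* Fix $0<b<\Gamma_-$. By Theorem 4.6, $\omega_n\{|\log J_{T_n}|\le b\}\to0$. Where $J_{T_n}<e^{-b}$ we have $\omega_n\le\min\{p,e^{-b}\|q\|_\infty\}$. On the image of $\{J_{T_n}>e^b\}$ we have $(T_n)_\sharp\omega_n\le\min\{q,e^{-b}\|p\|_\infty\}$. Add the three contributions and let $b\uparrow\Gamma_-$. ∎

We now turn to the limit $\lambda\to\infty$ studied in [21].

**Theorem 4.8.** *Let $p,q$ be bounded, continuous and positive, and let $0<\Gamma_-<\infty$. Suppose that the Brenier map $T^\star$ belongs to $\mathcal T_{\Gamma_-}$. Write $J^\star=J_{T^\star}$ and*
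$$D(b)=\int\frac{\cosh b-\cosh(\log J^\star)}{\sinh b}\,dp .$$
*There are tolerances $\varepsilon(\lambda)>0$ with the following property. If $\lambda_n\to\infty$ and $T_n\in\mathcal C$ minimizes the loss with weight $\lambda_n$ up to $\varepsilon(\lambda_n)$, then $T_n\to T^\star$ in $p$-probability, and*
$$D(\Gamma_-)\le\liminf_n\mathrm{TV}((T_n)_\sharp p,q)\le\limsup_n\mathrm{TV}((T_n)_\sharp p,q)\le D(\Gamma_+).$$
*For $\mathcal C=\mathcal T_\Gamma$ the error therefore converges to $D(\Gamma)$. No sequence in $\mathcal T_\Gamma$ with $T_n\to T^\star$ in $p$-probability and $(T_n^{-1})_\sharp q\to p$ weakly has a larger limiting error.*

*Proof.* By (4.2) we can choose $\varepsilon(\lambda)\in(0,1/\lambda)$ so that every $\varepsilon(\lambda)$-minimizer satisfies
$$\int(\Gamma-|\sigma_T|)\,dp\le1/\lambda. \tag{4.7}$$
Lemma 4.5 with $U=V=\mathrm{id}$ gives $\mathcal L^*\le\mathcal L(T^\star)=W_2^2(p,q)$ for every $\lambda$. Hence both discrepancies of $T_n$ tend to zero, and the plans $\alpha_n,\beta_n$ are tight.

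Any pair of limit points consists of two couplings of $p$ and $q$ with total cost at most $W_2^2(p,q)$. Both couplings are therefore optimal and equal $(\mathrm{id},T^\star)_\sharp p$. Testing $\alpha_n$ against $\min\{1,|z-T^\star x|\}$ shows that $T_n\to T^\star$ in $p$-probability.

It follows that $q\circ T_n\to q\circ T^\star$ in $L^1_{\rm loc}$. The functions $J_n=J_{T_n}$ are uniformly bounded, and the densities $(q\circ T_n)J_n=(T_n^{-1})_\sharp q$ converge weakly to $p=(q\circ T^\star)J^\star$. Thus $J_n\to J^\star$ weak-$*$ in $L^\infty$. Moreover,
$$\mathrm{TV}((T_n)_\sharp p,q)=\int\Big(1-\frac{(q\circ T_n)J_n}{p}\Big)_+dp=\int\Big(1-\frac{J_n}{J^\star}\Big)_+dp+o(1).$$

For $b\ge\Gamma_-$ define
$$\ell_b(x,J)=\Big(1-\frac{e^{-b}}{J^\star(x)}\Big)\frac{e^b-J}{e^b-e^{-b}} .$$
This affine function of $J$ agrees with the convex function $(1-J/J^\star(x))_+$ at $J=e^{\pm b}$. It lies above that function between these two points and below it elsewhere. Weak-$*$ convergence gives
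$$\int\ell_b(x,J_n)\,dp\to\int\ell_b(x,J^\star)\,dp=D(b).$$

The upper bound follows from $|\log J_n|\le\Gamma_+$. It used only the two convergence properties named in the last sentence of the theorem, so that sentence follows as well. By (4.7), the distance from $J_n$ to the complement of $(e^{-\Gamma_-},e^{\Gamma_-})$ tends to zero in $p$-probability. This gives the lower bound. ∎

## 5. Examples

### 5.1. Illustrative example

Let $p,q$ be distinct Gaussians whose covariances have equal determinants. Then $T^\star$ is affine, $J^\star=1$, and $D(b)=\tanh(b/2)$. In $\mathcal T_\Gamma$ the limiting total variation error is exactly $\tanh(\Gamma/2)$.

The planar experiments of [21] use eight blocks. For $d=2$ and $L=8$ we have $\Gamma_-=4\gamma$ and $\Gamma_+=8\gamma$. Every limit point of the error then lies in
$$[\tanh2\gamma,\ \tanh4\gamma].$$
For $\gamma=1$ the error exceeds $0.96$. This holds even when $q$ is a translate of $p$, in which case two blocks with constant subnets transport $p$ to $q$ exactly.

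### 5.2. Ablation study

Both ingredients of the loss are needed for saturation. Without the transport cost, every exact transport map is a minimizer.

Now keep the cost but drop the reverse terms, so that
$$\mathcal L^{\to}(T)=\int c(x,Tx)\,dp+\lambda\,\mathrm{MMD}^2(T_\sharp p,q).$$
Let $\lambda$ satisfy $4\lambda t_0C_0\le1$ and $4\lambda C_0^2<1$. For $\|f\|\le2\lambda t_0$ we have $\|D^2f\|_{\rm op}\le\frac12$. So $T_f=(\mathrm{id}+\nabla f)^{-1}$ is a smooth diffeomorphism, $T_f(x)$ minimizes $A(x,\cdot)$, and $|T_f-T_{f'}|\le2C_0\|f-f'\|$.

By (2.1), the map
$$f\mapsto2\lambda\int k(\cdot,y)\,d((T_f)_\sharp p-q)(y)$$
is a contraction of this ball. At its fixed point $f$, every $T$ satisfies
$$\mathcal L^\to(T)-\mathcal L^\to(T_f)=\int[A(x,Tx)-A(x,T_fx)]\,dp+\lambda\,\mathrm{MMD}^2(T_\sharp p,(T_f)_\sharp p)\ge0 .$$

For small $\lambda$ the forward half of the loss thus has a smooth minimizer with $\log J_T=O(\lambda)$. By symmetry, so does the backward half. When $q>0$ a.e., minimizing their sum over $\mathcal T_\Gamma$ with $\Gamma<\infty$ nevertheless forces $|\log J_T|\to\Gamma$ in $p$-probability.

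## 6. Conclusions

Although the symmetric MMD–OT loss contains no Jacobian, minimizing it forces the inner Jacobian to the ends of its allowed range. The forward and backward optimality conditions are incompatible for Gaussian kernels, and a flow reconciles them through fine oscillations. This is consistent with good samples and with recovery of the optimal map, but the generated density can be almost singular to the target. The lower bound on this error increases with the depth and the clamp.

The results concern accurate minimization of the population loss with subnets of unrestricted size. The tolerance in Theorem 4.8 depends on $\lambda$, and we make no claim about how far a particular training run proceeds toward saturation. Rates of saturation and the behavior of the two outer blocks remain open.

## Appendix A. Proof of Lemma 4.5

Let $(\mu,\nu)$ be a generalized flow that gives $(\alpha,\beta)$. A tilde on any of these four measures denotes its image under $(x,z)\mapsto(\xi,\zeta)=(Ux,V^{-1}z)$. Then $\tilde\mu^{(1)}$ and $\tilde\nu^{(2)}$ are Lebesgue measure, and
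$$\tilde\alpha=\tilde p(\xi)\tilde\mu,\qquad\tilde\beta=\tilde q(\zeta)\tilde\nu,\qquad\text{where }\tilde p=U_\sharp p,\quad\tilde q=V^{-1}_\sharp q .$$
The maps $U^{\pm1},V^{\pm1}$ are continuous and grow at most linearly. They therefore preserve finite second moments and $W_2$-convergence.

We construct $L$-block flows $M$, with $C_c^\infty$ subnets and with $s=0$ in the first and last blocks, for which $(\mathrm{id},M)_\sharp\tilde p$ and $(M^{-1},\mathrm{id})_\sharp\tilde q$ approach $\tilde\alpha$ and $\tilde\beta$. For $\mathcal C=\mathcal T_\Gamma$ we take $L=4$ and $\gamma=\Gamma/d$. If $\Gamma=\infty$, we take $\gamma$ as large as each approximation requires.

**Step 1: box exchanges.** A *box* is a product of half-open intervals, possibly unbounded. A *box exchange* is a bijection $S$ of $\mathbb R^d$ with $S-\mathrm{id}$ bounded that has the form
$$S\xi=\kappa\xi+v,\qquad\kappa>0,\quad|d\log\kappa|<\Gamma,$$
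on each member of a finite partition into boxes. We first approximate the two plans by a box exchange.

Let $K=[-R,R)^d$ with $R\in\mathbb N$, and cut $K$ into cubes $C_a$ of side $h$, where $1/h\in\mathbb N$. Put $\mu_{ab}=\tilde\mu(C_a\times C_b)$ and $\nu_{ab}=\tilde\nu(C_a\times C_b)$. Since $\sum_b\mu_{ab}\le h^d$ and $\sum_a\nu_{ab}\le h^d$, there are disjoint slabs $X_{ab}\subset C_a$ of volumes $\mu_{ab}$ and disjoint slabs $Z_{ab}\subset C_b$ of volumes $\nu_{ab}$.

By (4.1), $\mu_{ab}$ and $\nu_{ab}$ vanish together, and otherwise $|\log(\nu_{ab}/\mu_{ab})|\le\Gamma$. In the latter case choose a rational $\kappa$ with $|d\log\kappa|<\Gamma$ and $\kappa^d$ close to $\nu_{ab}/\mu_{ab}$. For a small rational $\eta$, pair as many cubes of the grid $\eta\mathbb Z^d$ in $X_{ab}$ as possible with cubes of the grid $\kappa\eta\mathbb Z^d$ in $Z_{ab}$. Let $S$ map each cube onto its partner by a dilation and a translation. We can make the total unpaired volume in the slabs at most $h$ on each side. Let $X$ be the union of the paired source cubes.

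Both $K\setminus X$ and $K\setminus S(X)$ are finite unions of cubes of one common rational grid. Pair these cubes by translations until one side is exhausted.

If source cubes remain, divide $[R,\infty)\times[-R,R)^{d-1}$ into tubes whose cross-section is one grid cell. Shift each tube outward by a whole number of cells, of total length at most $2R$, so as to vacate exactly the required number of cubes. Translate the remaining source cubes into the vacancies. If target cubes remain, use the inverse construction. Elsewhere put $S=\mathrm{id}$. The result is a box exchange with $|S-\mathrm{id}|\le C_dR$.

Let $\phi$ be continuous with $|\phi|\le1+|\xi|^2+|\zeta|^2$. The measures $(\mathrm{id},S)_\sharp(1_X\,d\xi)$ and $\tilde\mu|_{K\times K}$ assign masses to the cells $C_a\times C_b$ that differ by at most $h$ in total. Both have first marginal dominated by Lebesgue measure. Approximating $\tilde p$ in $L^1$ by continuous functions, we obtain
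$$\int_X\phi(\xi,S\xi)\,d\tilde p\to\int_{K\times K}\phi\,d\tilde\alpha\qquad(h\to0).$$
In particular $\tilde p(X^c)\to\tilde\alpha((K\times K)^c)$. Hence
$$\limsup_{h\to0}\int_{X^c}|\phi(\xi,S\xi)|\,d\tilde p\le CR^2\,\tilde\alpha((K\times K)^c)+C\int_{K^c}|\xi|^2\,d\tilde p .$$
The right side tends to zero as $R\to\infty$, because $\tilde\alpha$ has a finite second moment. The same argument applies to $S^{-1}$ and $\tilde\beta$. Countably many functions $\phi$ determine $W_2$-convergence, so a diagonal sequence of box exchanges approximates both plans.

**Step 2: realization in $L$ blocks.** Fix a box exchange $S$. Write its pieces as $X_a^1\times X_a^2\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$, their images as $Z_a^1\times Z_a^2$, and their dilation factors as $\kappa_a$.

Subdivide the first factors so that any two sets $X_a^1$ are equal or disjoint. Then subdivide the second factors so that any two sets $Z_a^2$ are equal or disjoint. The second operation preserves the first property. Number the distinct sets $X_a^1$ by integers $i(a)$, and the distinct sets $Z_a^2$ by integers $j(a)$.

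For $H\ge1+\sup|S-\mathrm{id}|$, restrict each piece by requiring $\xi_1\in[-2H,2H)^{d_1}$ and $(S\xi)_2\in[-2H,2H)^{d_2}$. Both properties persist. The restricted pieces cover $\{|\xi|<H\}$, their images cover $\{|\zeta|<H\}$, and all of these boxes lie in $[-3H,3H]^d$.

Let $e^1,e^2$ be coordinate unit vectors in the two factors. We define $L$ blocks with piecewise constant subnets, equal to zero where not specified.

- Block 1 adds $7H\,i(a)\,e^2$ to $\xi_2$ when $\xi_1\in X_a^1$. Afterwards the pieces have pairwise disjoint second projections. Indeed, pieces with different $i(a)$ have been separated, and pieces with equal $i(a)$ already had disjoint second projections.
- Each of the blocks $2,\dots,L-1$ reads a factor in which the pieces have disjoint projections, so it can treat them individually. On piece $a$ it multiplies the other factor by $\kappa_a^{2/(L-2)}$ and translates it. The clamp allows this, since $2|\log\kappa_a|/(L-2)<\gamma$. In blocks $2,\dots,L-3$, if there are any, choose translations of size $O(H)$ that make the updated projections disjoint.
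- In block $L-2$, choose the translation so that the first component becomes $(S\xi)_1+7H\,j(a)\,e^1$. The first projections are then disjoint, by the argument used for block 1.
- In block $L-1$, choose the translation so that the second component becomes $(S\xi)_2$.
- Block $L$ subtracts $7H\,j(a)\,e^1$ from the first component. This is possible because $(S\xi)_2$ determines $j(a)$.

The composition $S_H$ is a bijection. It satisfies $S_H=S$ on $\{|\xi|<H\}$ and $S_H^{-1}=S^{-1}$ on $\{|\zeta|<H\}$. Also $|S_H^{\pm1}\xi|\le C(|\xi|+H)$, with $C$ independent of $H$. Consequently
$$\int|S_H-S|^2\,d\tilde p\le C'\int_{|\xi|\ge H}|\xi|^2\,d\tilde p\to0\qquad(H\to\infty),$$
and likewise $S_H^{-1}\to S^{-1}$ in $L^2(\tilde q)$.

**Step 3: smoothing.** Fix $H$ and mollify the subnets with a compactly supported mollifier. This gives uniformly bounded $C_c^\infty$ functions that differ from the original subnets only near their jump sets.

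Each original block and its inverse preserve null sets. So almost every forward trajectory, and almost every backward trajectory, avoids all the jump sets. The smooth flows $M$ and their inverses therefore converge a.e. to $S_H$ and $S_H^{-1}$, under a common linear growth bound. Dominated convergence gives convergence in $L^2(\tilde p)$ and $L^2(\tilde q)$, respectively. Since $|\log J_M|\le\Gamma$, this completes the proof for $\mathcal T_\Gamma$.

**Step 4: the outer blocks.** For $\mathcal F$, the plans of $V\circ M\circ U$ approximate $(\alpha,\beta)$. The first block of $M$ is additive and updates the same factor as $U$, so the two merge into one block. The last block of $M$ merges with $V$ in the same way.

The result has $L$ blocks with clamp $\gamma$. Each component of each subnet is the sum of an element of $\mathcal N$ and a compactly supported continuous function. By Assumption 4.2 it can be approximated uniformly by elements of $\mathcal N$. The resulting flows lie in $\mathcal F$. They and their inverses converge pointwise under a common linear growth bound, hence in $L^2(p)$ and $L^2(q)$. This proves the approximation statement.

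Finally, $\mathcal L(\alpha,\beta)$ is continuous under $W_2$-convergence, so $\mathcal L(\alpha,\beta)\ge\mathcal L^*$. ∎
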